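# Fourth-order Marginal Moment Model: A Short Proof of the Cone Reformulation

Claude

*Autonomous unpublished manuscript*

This paper concerns the largest expected optimal value of a 0-1 linear optimization problem when the mean, variance, skewness and kurtosis of each objective coefficient are given. Fu and Li (2024) showed that this bound is the value of a second-order cone program (SOCP) whose solution also gives the persistency values. They assume that the convex hull of the feasible region is given by linear inequalities, and that each marginal has positive variance and satisfies Pearson's inequality strictly. Their proof eliminates variables from a semidefinite program through a nonlinear substitution and an analysis of four cases.

We give a short, self-contained proof under the same assumptions. The nonlinear constraints of the SOCP turn out to be Bessel's inequality and two Cauchy–Schwarz inequalities. Their sharpness follows by taking a convex combination of two explicit $3\times3$ matrices. The argument also shows that the SOCP has a unique solution, and that the persistency values converge to its $\boldsymbol x$-component along every sequence of admissible distributions approaching the bound.

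*Key words:* marginal moment model, persistency, skewness, kurtosis, second-order cone program, Bessel's inequality

## 1. Introduction

Many planning problems, such as finding the critical path of a project, require optimizing over a combinatorial set with uncertain costs. Given a nonempty set $\mathcal X\subseteq\{0,1\}^n$ and a random vector $\tilde{\boldsymbol c}$, the optimal value is

$$Z_{\max}(\tilde{\boldsymbol c})=\max\{\tilde{\boldsymbol c}^T\boldsymbol x:\boldsymbol x\in\mathcal X\}.\tag{1}$$

Two quantities are of interest. One is the expectation of $Z_{\max}(\tilde{\boldsymbol c})$. The other is the *persistency* $\Pr[x_i^*(\tilde{\boldsymbol c})=1]$ of each variable, where $\boldsymbol x^*(\boldsymbol c)$ denotes a maximizer in (1).

When only a few moments of each $\tilde c_i$ are known, the *marginal moment model* (MMM) of Bertsimas et al. (2004, 2006) maximizes the expectation over all consistent joint distributions. In general this leads to a semidefinite program (SDP). The main theorem of Fu and Li (2024) states that with four nondegenerate moments, an SOCP with three variables per coefficient suffices.

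Their proof, the only one we know of, starts from the SDP. It passes to coordinates built from Hankel determinants, solves the moment equations one at a time, and optimizes out the conditional third and fourth moments. Four cases arise, according to which conditional variances vanish. A further substitution and a relaxation then produce the cone constraints.

This paper proves the same theorem directly, by working with the three orthonormal polynomials of each marginal. The three SOCP variables become the Fourier coefficients of $x_i^*(\tilde{\boldsymbol c})$, up to one sign, and the constraints can be read off. For the converse, two explicit matrices replace the entire elimination, and vanishing conditional variances need no separate treatment. We use neither the SDP reformulation nor duality. The one fact about moment problems that we need is proved in a few lines.

Section 2 fixes the notation and discusses earlier work. Section 3.1 states and proves the theorem, and Section 3.2 recovers its convex optimization form. Section 4 concludes.

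## 2. Preliminaries and Related Literature

### 2.1. Moments and Moment Problems

If $\tilde c$ has mean $\mu$ and standard deviation $\sigma>0$, then $\tilde t=(\tilde c-\mu)/\sigma$ satisfies

$$E[\tilde t]=0,\qquad E[\tilde t^2]=1,\qquad E[\tilde t^3]=\gamma,\qquad E[\tilde t^4]=\kappa+3,\tag{2}$$

where $\gamma$ is the skewness and $\kappa$ is the excess kurtosis. Pearson's inequality says that $\kappa-\gamma^2+2\ge0$, with equality only for two-point distributions. Like Fu and Li (2024), we assume throughout that it is strict. Put

$$p=\sqrt{\kappa-\gamma^2+2}>0,\qquad \boldsymbol v(t)=(v_0,v_1,v_2)^T=\Big(1,\ t,\ \frac{t^2-\gamma t-1}{p}\Big)^T.$$

Rows and columns of $3\times3$ matrices are indexed by $0,1,2$. The following facts are classical (see, e.g., Akhiezer 1965, Schmüdgen 2017).

**Lemma 1.** *(a) A random variable $\tilde t$ satisfies (2) if and only if $E[\boldsymbol v(\tilde t)\boldsymbol v(\tilde t)^T]=\boldsymbol I$.*

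*(b) If a symmetric matrix $\boldsymbol W\succ0$ satisfies*

$$W_{11}=W_{00}+\gamma W_{01}+pW_{02},\tag{3}$$

*then $\boldsymbol W=\int\boldsymbol v\boldsymbol v^T\,d\nu$ for some positive measure $\nu$ on $\mathbb R$.*

*Proof of Lemma 1:* We have $(1,t,t^2)^T=\boldsymbol L\boldsymbol v(t)$, where

$$\boldsymbol L=\begin{pmatrix}1&0&0\\0&1&0\\1&\gamma&p\end{pmatrix},\qquad \boldsymbol L\boldsymbol L^T=\begin{pmatrix}1&0&1\\0&1&\gamma\\1&\gamma&\kappa+3\end{pmatrix}.$$

Since $\boldsymbol L$ is invertible, this proves (a).

For (b), condition (3) says that $\boldsymbol H=\boldsymbol L\boldsymbol W\boldsymbol L^T$ has $H_{11}=H_{02}$. Thus $\boldsymbol H=(h_{j+k})$ is a positive definite Hankel matrix, and we need a measure with moments $h_0,\dots,h_4$. After scaling the mass and changing $t$ affinely, we may assume that these are $(1,0,1,h_3,h_4)$. Then $d=h_4-h_3^2=1+\det\boldsymbol H>1$. The roots of $t^2=h_3t+d$ have opposite signs, so they carry a distribution with mean zero. By that equation, its next three moments are $d$, $dh_3$ and $dh_4$. Give this distribution weight $1/d$, and put the remaining mass at $0$. □

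### 2.2. Moment Models

Let $\Theta_4$ be the set of distributions on $\mathbb R^n$ under which each $\tilde c_i$ has mean $\mu_i$, standard deviation $\sigma_i$, skewness $\gamma_i$ and excess kurtosis $\kappa_i$. The fourth-order model is

$$Z^*=\sup_{\theta\in\Theta_4}E_\theta[Z_{\max}(\tilde{\boldsymbol c})].\tag{4}$$

Bertsimas et al. (2006) split the moments of $\tilde c_i$ according to the value of $x_i^*(\tilde{\boldsymbol c})$. To show that the resulting bound is tight, they draw a random point of $\mathcal X$ and generate the coefficients conditionally on it. We use both ideas. With two moments, the model reduces to the constraints $y_i^2\le x_i(1-x_i)$ (Natarajan et al. 2009). With four, it involves $3\times3$ semidefinite blocks. Such blocks cannot in general be expressed with second-order cones (Fawzi 2019), so the structure of (4) has to be used.

Orthogonal polynomials are a standard tool for moment bounds on a single random variable (Karlin and Studden 1966). Four-moment bounds for tail probabilities and stop-loss premiums appear in Zelen (1954), Jansen et al. (1986) and Hürlimann (2008). Li et al. (2026) treat tail probabilities with the skewness left free.

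The two matrices in Lemma 3 below also have a classical origin. Up to an affine normalization, they are the extremal extensions of Krein (1947) for a symmetric contraction given on one vector (see also Sebestyén and Tarcsay 2022). We verify the properties we need directly. Our contribution is the observation that interpolating between these matrices gives exactly the SOCP of Fu and Li.

## 3. Fourth-Order Marginal Moment Model: Reformulation and Proof

### 3.1. The Second-Order Cone Form

Let $\mathcal K(\gamma,\kappa)$ be the set of points $(x,y,z)\in\mathbb R^3$ satisfying

$$y^2\le x\,(x+\gamma y+pz),\tag{5}$$

$$y^2\le(1-x)(1-x-\gamma y+pz),\tag{6}$$

$$x^2+y^2+z^2\le x.\tag{7}$$

Constraint (7) describes a ball, on which $0\le x\le1$, and on which $y=z=0$ when $x\in\{0,1\}$. Given (7), constraints (5) and (6) therefore force their right-hand factors to be nonnegative, so they are rotated second-order cone constraints. In particular, $\mathcal K(\gamma,\kappa)$ is compact and convex.

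**Theorem 1 (Fu and Li 2024, Theorem 1).** *Suppose that $\operatorname{conv}\mathcal X=\{\boldsymbol x:\boldsymbol A\boldsymbol x\le\boldsymbol b\}$, and that $\sigma_i>0$ and $\kappa_i-\gamma_i^2+2>0$ for all $i$. Then*

$$\begin{aligned}Z^*=\max_{\boldsymbol x,\boldsymbol y,\boldsymbol z}\quad&\sum_{i=1}^n(\mu_ix_i+\sigma_iy_i)\\ \text{s.t.}\quad&(x_i,y_i,z_i)\in\mathcal K(\gamma_i,\kappa_i)\quad\forall i\in\{1,\dots,n\},\\&\boldsymbol A\boldsymbol x\le\boldsymbol b.\end{aligned}\tag{8}$$

*Moreover, (8) has a unique optimal solution $(\hat{\boldsymbol x},\hat{\boldsymbol y},\hat{\boldsymbol z})$, and $\hat x_i$ is the persistency of variable $i$. Precisely, if $\theta_k\in\Theta_4$ and $E_{\theta_k}[Z_{\max}(\tilde{\boldsymbol c})]\to Z^*$, then $\Pr_{\theta_k}[x_i^*(\tilde{\boldsymbol c})=1]\to\hat x_i$ under any measurable tie-breaking rule. In particular, the persistency equals $\hat x_i$ under every distribution that attains $Z^*$.*

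The proof rests on two lemmas about a single coefficient. Call a pair of random variables $(\tilde t,\tilde\xi)$ *admissible* if $\tilde t$ satisfies (2) and $\tilde\xi\in\{0,1\}$. The first lemma shows where the constraints come from, and the second shows that they lose nothing.

**Lemma 2.** *Let $(\tilde t,\tilde\xi)$ be admissible, and let $(x,y,s)^T=E[\tilde\xi\,\boldsymbol v(\tilde t)]$. Then $(x,y,|s|)\in\mathcal K(\gamma,\kappa)$.*

*Proof of Lemma 2:* By Lemma 1(a), the components of $\boldsymbol v(\tilde t)$ are orthonormal. Bessel's inequality gives $x^2+y^2+s^2\le E[\tilde\xi^2]=x$.

Since $t^2=1+\gamma t+pv_2(t)$, we have $E[\tilde\xi\tilde t^2]=x+\gamma y+ps$. Also $y=E[\tilde\xi\tilde t]=-E[(1-\tilde\xi)\tilde t]$. The Cauchy–Schwarz inequality now gives

$$y^2\le E[\tilde\xi]\,E[\tilde\xi\tilde t^2]=x(x+\gamma y+ps),$$

$$y^2\le E[1-\tilde\xi]\,E[(1-\tilde\xi)\tilde t^2]=(1-x)(1-x-\gamma y-ps).$$

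Bounding $\pm s$ by $|s|$ yields (5) and (6). □

**Lemma 3.** *For every $(x,y,z)\in\mathcal K(\gamma,\kappa)$ and $\varepsilon\in(0,1)$, there is an admissible pair with $E[\tilde\xi]=x$ and $E[\tilde\xi\tilde t]=(1-\varepsilon)y$.*

*Proof of Lemma 3:* Note that $\boldsymbol I$ satisfies (3). If $x\in\{0,1\}$, then $y=0$. We take $\tilde\xi=x$ and obtain $\tilde t$ from Lemma 1 with $\boldsymbol W=\boldsymbol I$.

Let $0<x<1$, and consider the intervals

$$J=\Big[\frac{y^2}{x},\ 1-\frac{y^2}{1-x}\Big],\qquad J'=\big[x+\gamma y-p|z|,\ x+\gamma y+p|z|\big].$$

The interval $J$ is nonempty because $y^2\le x(1-x)$ by (7). By (5) and (6), the left endpoint of each interval is at most the right endpoint of the other. Hence they intersect, that is,

$$x+\gamma y+ps\in J\quad\text{for some }s\text{ with }|s|\le|z|.\tag{9}$$

Put $\boldsymbol u=(x,y,s)^T$ and $\bar{\boldsymbol u}=(1-x,-y,-s)^T$, and define

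$$\boldsymbol W^-=\frac{\boldsymbol u\boldsymbol u^T}{x},\qquad \boldsymbol W^+=\boldsymbol I-\frac{\bar{\boldsymbol u}\bar{\boldsymbol u}^T}{1-x}.$$

By (7), $\|\boldsymbol u\|^2\le x$ and $\|\bar{\boldsymbol u}\|^2=1-2x+\|\boldsymbol u\|^2\le1-x$. Thus $0\preceq\boldsymbol W^\pm\preceq\boldsymbol I$. Both matrices have $\boldsymbol u$ as column $0$, and their entries $W^-_{11}$ and $W^+_{11}$ are the endpoints of $J$. By (9), some convex combination $\boldsymbol W$ of the two has $W_{11}=x+\gamma y+ps$, which is condition (3).

Now let $\boldsymbol W_\varepsilon=(1-\varepsilon)\boldsymbol W+\varepsilon x\boldsymbol I$. Both $\boldsymbol W_\varepsilon$ and $\boldsymbol I-\boldsymbol W_\varepsilon$ are positive definite and satisfy (3). Lemma 1(b) represents them by measures $\nu_1$ and $\nu_0$, respectively, whose masses sum to one. Define the pair by $\Pr[\tilde t\in S,\ \tilde\xi=j]=\nu_j(S)$. Then $E[\boldsymbol v\boldsymbol v^T]=\boldsymbol I$, so the pair is admissible. Column $0$ of $E[\tilde\xi\,\boldsymbol v\boldsymbol v^T]=\boldsymbol W_\varepsilon$ gives $E[\tilde\xi]=x$ and $E[\tilde\xi\tilde t]=(1-\varepsilon)y$. □

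*Proof of Theorem 1:* The feasible set of (8) is compact and convex, and it contains $(\boldsymbol x,\boldsymbol 0,\boldsymbol 0)$ for every $\boldsymbol x\in\mathcal X$. Let $V$ be the optimal value of (8).

**Step 1: $Z^*\le V$.** Given $\theta\in\Theta_4$, put $\tilde t_i=(\tilde c_i-\mu_i)/\sigma_i$ and $\tilde{\boldsymbol\xi}=\boldsymbol x^*(\tilde{\boldsymbol c})$. Apply Lemma 2 to each pair $(\tilde t_i,\tilde\xi_i)$. Since $E[\tilde{\boldsymbol\xi}]\in\operatorname{conv}\mathcal X$, we obtain a feasible point of (8). Its $\boldsymbol x$-component is the persistency vector, and its objective value is

$$\sum_{i=1}^nE[(\mu_i+\sigma_i\tilde t_i)\tilde\xi_i]=E_\theta[Z_{\max}(\tilde{\boldsymbol c})].$$

**Step 2: $Z^*\ge V$.** Let $(\boldsymbol x,\boldsymbol y,\boldsymbol z)$ be optimal in (8), and choose a random point $\tilde{\boldsymbol\xi}\in\mathcal X$ with mean $\boldsymbol x$. For each $i$, take the pair that Lemma 3 provides for $(x_i,y_i,z_i)$. Given $\tilde{\boldsymbol\xi}$, draw the $\tilde t_i$ independently, each from the conditional distribution of that pair given the value $\tilde\xi_i$. Then $(\tilde t_i,\tilde\xi_i)$ is distributed as that pair. Hence the coefficients $\tilde c_i=\mu_i+\sigma_i\tilde t_i$ have a joint distribution in $\Theta_4$, and

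$$Z^*\ge E[\tilde{\boldsymbol c}^T\tilde{\boldsymbol\xi}]=\sum_{i=1}^n\big(\mu_ix_i+(1-\varepsilon)\sigma_iy_i\big).$$

Let $\varepsilon\to0$.

**Step 3: Persistency.** At an optimal solution, (7) is tight for every $i$. Otherwise $0<x_i<1$, and a small increase of $z_i$ makes all of (5)–(7) strict, after which $y_i$ can be increased. The midpoint of two distinct optimal solutions would be optimal and would lie strictly inside one of the balls (7). So the optimal solution is unique.

Step 1 turns the sequence $\theta_k$ into feasible points whose objective values tend to $V$. By compactness and uniqueness, these points converge to $(\hat{\boldsymbol x},\hat{\boldsymbol y},\hat{\boldsymbol z})$. Their $\boldsymbol x$-components are the persistency vectors. □

Persistency is stated through sequences because (4) need not be attained. Take $\mathcal X=\{(1,0),(0,1)\}$ with $\mu_i=\gamma_i=0$ and $\sigma_i=1$. The point with $(x_i,y_i,z_i)=(\frac12,\frac12,0)$ for both $i$ gives $Z^*\ge1$. However, $E[Z_{\max}]=\frac12E|\tilde c_1-\tilde c_2|\le\frac12(E|\tilde c_1|+E|\tilde c_2|)<1$, since $\kappa_i>-2$ prevents $|\tilde c_i|$ from being constant.

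The theorem is unchanged if one admits only distributions under which (1) has a unique maximizer almost surely. Convolution with a centered normal distribution of variance $\delta$ acts on $(h_0,\dots,h_4)$ by a linear map that tends to the identity as $\delta\to0$. For small $\delta$, the preimage of $(h_0,\dots,h_4)$ still has a positive definite Hankel matrix. Representing it and then convolving shows that $\nu$ in Lemma 1(b) can be taken to have a density. The distribution in Step 2 then has a density too, so ties have probability zero.

### 3.2. The Convex Optimization Form

Maximizing over $y_i$ and $z_i$ in (8) gives the second reformulation of Fu and Li (2024, Theorem 2). For $x\in[0,1]$, let $y_{\gamma,\kappa}(x)$ be the largest $y$ such that $(x,y,z)\in\mathcal K(\gamma,\kappa)$ for some $z$.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$Z^*=\max\Big\{\sum_{i=1}^n\big(\mu_ix_i+\sigma_iy_{\gamma_i,\kappa_i}(x_i)\big):\boldsymbol A\boldsymbol x\le\boldsymbol b\Big\},$$

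*and the maximizer is the persistency vector $\hat{\boldsymbol x}$. The function $y_{\gamma,\kappa}$ is concave. For $x\le x_0=\frac12\big(1-\gamma/\sqrt{\gamma^2+4}\big)$, its value is the largest real root of*

$$Q(y)=(y^2-\gamma xy-x^2)^2+p^2x^2y^2-p^2x^3(1-x).$$

*For $x>x_0$, we have $y_{\gamma,\kappa}(x)=y_{-\gamma,\kappa}(1-x)$.*

This corollary plays no part in the proof of Theorem 1. The Appendix verifies it by identifying the active constraint, as Fu and Li do.

## 4. Conclusion

For marginals with positive variance that satisfy Pearson's inequality strictly, each nonlinear constraint of the fourth-order SOCP has a simple meaning. The ball is Bessel's inequality for the indicator $x_i^*(\tilde{\boldsymbol c})$. The two cones say that two intervals for the partial second moment $E[\tilde\xi\tilde t^2]$ intersect. A point of the intersection determines a convex combination of two explicit matrices, and this yields distributions that approach the bound. The persistency statement then follows from the strict convexity of the ball.

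## Appendix

*Proof of Corollary 1:* The reformulation and the persistency claim follow from Theorem 1, and concavity follows from the convexity of $\mathcal K(\gamma,\kappa)$. Replacing $(x,\gamma)$ by $(1-x,-\gamma)$ exchanges (5) with (6) and preserves (7), which proves the last assertion. For $x=0$, both $y_{\gamma,\kappa}(x)$ and the only root of $Q$ are zero.

Let $0<x\le x_0$, and put $r=\sqrt{x(1-x)}$ and $g(y)=y^2/x-\gamma y-x$. Then $Q(y)=x^2[g(y)^2-p^2(r^2-y^2)]$, and (5)–(7) read

$$g(y)\le pz,\qquad \frac{y^2}{r^2}-1-g(y)\le pz,\qquad y^2+z^2\le r^2.$$

The ratio $(1-2x)/r$ decreases in $x$ and equals $\gamma$ at $x_0$. Hence $g(r)=1-2x-\gamma r\ge0$. As $g(0)<0$, the convex quadratic $g$ has a root $\rho\in(0,r]$ and is nonnegative on $[\rho,\infty)$.

Since $Q(\rho)\le0$ and $Q>0$ on $(r,\infty)$, the largest real root $\bar y$ of $Q$ lies in $[\rho,r]$. With $\bar z=\sqrt{r^2-\bar y^2}$ we have $g(\bar y)=p\bar z\ge0$, so $(x,\bar y,\bar z)$ satisfies all three constraints. A feasible $y>\bar y$ would satisfy $0\le g(y)\le p\sqrt{r^2-y^2}$, and therefore $Q(y)\le0$. This is impossible, because $Q>0$ beyond its largest root. □
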